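\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[algoruled,algo2e,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\title{Oblivious DR-Submodular Maximization\\ over Distributive Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A uniformly random set is a $\frac14$-approximation for every nonnegative submodular set function. Gottschalk and Peis introduced functions with diminishing returns (DR) on the lattice of ideals of a poset and showed that the greedy and double greedy guarantees carry over to them. We ask what becomes of the random set: how good can a random ideal be if it is drawn without looking at the function?

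We determine the answer up to a constant factor. For posets whose components have width at most $w$, the optimal guarantee is $\Theta(1/\sqrt{\log 2w})$, regardless of the number of elements. It is attained by a distribution that can be sampled in polynomial time. The matching upper bound holds for modular functions, and even if one may take the best ideal from an exponentially long list. Consequently, an oblivious reduction to set functions, which is lossless for the integer lattice, loses a factor of $\Theta(\sqrt{\log 2w})$ on distributive lattices in the worst case.

In contrast, a single round of $n+1$ queries gives a $1/e$-approximation on every poset with $n$ elements. Our method also yields a $1/e$-approximation for non-monotone DR-submodular maximization on a distributive lattice under a cardinality constraint.
\end{abstract}

\section{Introduction}
A function $f$ on the subsets of a finite set $\cN$ is submodular if the gain $f(S+x)-f(S)$ from a new element $x$ can only shrink as $S$ grows. One of the basic facts about maximizing such functions is due to Feige, Mirrokni and Vondr\'ak \cite{FMV}: if $f$ is nonnegative, then a uniformly random subset has expected value at least $\frac14\max f$. This algorithm never evaluates $f$. Hence one lottery serves any number of agents with different submodular valuations, and nobody has to report anything.

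If there are precedence constraints among the elements, the feasible sets are the ideals of a poset $P$, and they form a distributive lattice $\cD(P)$. Gottschalk and Peis \cite{GP} defined \emph{DR-submodular} functions on this domain: the gain from an element can only shrink when the ideal grows or when the element is replaced by a larger one. Following them, we call the problem of maximizing a nonnegative DR-submodular function on $\cD(P)$ \textsc{DR-SMDL}. They gave a $\frac12$-approximation, which is optimal already for set functions. So with full access to the function, the order makes no difference.

In this paper, we ask whether a distributive lattice also has a good ``random set''. Define the \emph{oblivious ratio} of $P$ as
\begin{equation}\label{eq:rho}
\rho(P)=\max_{\mu}\ \inf_{f}\ \frac{\E_{S\sim\mu}f(S)}{\max f},
\end{equation}
where $\mu$ ranges over the distributions on $\cD(P)$ and $f\not\equiv0$ over the nonnegative DR-submodular functions.

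If $P$ consists of disjoint chains, that is, for the integer lattice, there is a reduction to set functions, and $\rho(P)\ge\frac14$. In general, the obvious distributions fail badly. Place an antichain of size $\lceil2\log_2n\rceil$ below a chain formed by the remaining elements of an $n$-element poset. For $f(S)=|S|$, a uniformly random ideal has expected value $O(\log n)$, while the optimum is $n$. Prefixes of a uniformly random linear extension do not work either. Take two chains $a_1\prec\dots\prec a_m$ and $b_1\prec\dots\prec b_m$ with $a_i\prec b_i$ for all $i$, and let $f(S)$ be the number of $a$'s in $S$ minus the number of $b$'s. The optimum is $m$. But along a random linear extension, $f$ traces a random Dyck path, whose expected height is $O(\sqrt m)$ \cite{BKR}.

\subsection{Our results}
Let $n$ be the number of elements of $P$, and let $w$ be the largest width of a connected component of $P$. Boolean and integer lattices have $w=1$.

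\emph{The oblivious ratio.}
Our main result is that
$$\rho(P)=\Omega\big(1/\sqrt{\log 2w}\big)$$
for every poset, and that a distribution with this guarantee can be sampled in polynomial time (Theorem~\ref{thm:main}). The bound is tight up to a constant factor, both in terms of $w$ and, as $\Theta(1/\sqrt{\log n})$, in terms of $n$ (Theorem~\ref{thm:tight}). The tight example is short: it is the classical bound on the total influence of a monotone Boolean function. The work lies in showing that no poset and no family of DR-submodular functions is worse. We have not tried to optimize the constants.

\emph{One round of queries.}
The loss disappears if the algorithm may evaluate $f$ on $n+1$ ideals that are chosen in advance and then return a different ideal. In this model we obtain a $1/e$-approximation (Theorem~\ref{thm:round}).

\emph{Cardinality constraints.}
A lemma used for both of these results also gives a $1/e$-approximation for non-monotone DR-submodular functions on $\cD(P)$ under a cardinality constraint (Theorem~\ref{thm:card}). We are not aware of an earlier constant guarantee for this problem.

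\emph{Hardness.}
Evaluating exponentially many ideals chosen in advance and returning the best of them improves on our single random ideal by at most a constant factor in the worst case (Theorem~\ref{thm:list}). Moreover, Gottschalk and Peis took their hardness result for knapsack constraints as evidence that the reduction from the integer lattice to set functions has no analogue for distributive lattices. For reductions that do not depend on $f$, we prove this without side constraints or complexity assumptions, and we determine the loss up to a constant factor (Corollary~\ref{cor:reduction}).

\subsection{Related Work}
For set functions, Feige, Mirrokni and Vondr\'ak \cite{FMV} showed that $\frac14$ is optimal for algorithms that make polynomially many non-adaptive queries and return one of the queried sets. They gave a non-adaptive $(\frac13-o(1))$-approximation that may return another set, and they proved that beating $\frac12$ by a constant takes exponentially many queries. The ratio $\frac12$ was attained by Buchbinder, Feldman, Naor and Schwartz \cite{DoubleGreedy}. Recently, Chekuri, Ueltzen and Vondr\'ak \cite{CUV} and Adamczyk, Ueltzen and Vondr\'ak \cite{AUV} studied fixed families of sets that contain a good solution for every submodular function. See \cite{NonAdaptive} for recent work on non-adaptive algorithms. All of this concerns the Boolean lattice, for which we claim no improvement.

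A DR-submodular function on the integer lattice becomes a submodular set function when every coordinate is replaced by a group of interchangeable elements. In \cite{GP}, this observation is attributed to Soma and Yoshida. Ene and Nguyen \cite{EN} gave a reduction of polynomial size. In particular, the $1/e$-guarantee of the random greedy algorithm \cite{RandomGreedy} for a cardinality constraint is known for the integer lattice.

For general distributive lattices, the closest work is \cite{GP}. Besides the $\frac12$-approximation, which evaluates $f$ in $n$ successive rounds, it treats monotone functions under cardinality, poset matroid and knapsack constraints. Maehara, Nakashima and Yamaguchi \cite{MNY} developed a continuous greedy algorithm for monotone functions under order-consistent knapsack constraints. Nakashima and Maehara \cite{NM} studied diminishing returns on more general lattices. To our knowledge, oblivious and non-adaptive algorithms have not been considered for general distributive lattices. Table~\ref{tab:overview} gives an overview.

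We use several known ideas. Bounding the gain of an element by that of a minimal element below it appears in \cite{GP}. Adding elements slowly, so that a good solution stays within reach, is the principle behind the measured continuous greedy and random greedy algorithms \cite{FNS,RandomGreedy}. Their analysis bounds the probability of each single element. This is not possible here, since one element may lie below all others, and Lemma~\ref{lem:survival} is our substitute. The potential in Section~\ref{sec:rates} is in the spirit of region growing \cite{LR} and of the entropy analysis of the cut-matching game \cite{KKOV}. The swaps in Section~\ref{sec:round} are those that generate Sch\"utzenberger's promotion, see \cite{Stanley}.

\begin{table}[tb]
\centering
\begin{tabular}{lll}
\toprule
Access to $f$ & Boolean, integer lattice & Distributive lattice\\
\midrule
none & $\frac14$ \cite{FMV} & $\Theta(1/\sqrt{\log 2w})$ $(*)$\\
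best of a polynomial list & $\frac14$ \cite{FMV} & $\Theta(1/\sqrt{\log 2w})$ $(*)$\\
one round of queries & constant \cite{FMV} & at least $1/e$ $(*)$\\
adaptive queries & $\frac12$ \cite{DoubleGreedy} & $\frac12$ \cite{GP}\\
\bottomrule
\end{tabular}
\caption{Unconstrained DR-submodular maximization. Entries marked $(*)$ are proved in this paper.}\label{tab:overview}
\end{table}

Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:main}, we determine the oblivious ratio. Section~\ref{sec:algos} contains the two algorithms that use queries, and Section~\ref{sec:hardness} the hardness results.

\section{Preliminaries}\label{sec:prelim}
For a real number $t$, let $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. We apply these operations to vectors componentwise. For $a\in\R^\cN$ and $J\subseteq\cN$, we write $a(J)=\sum_{x\in J}a(x)$. Our algorithms may flip coins with rational biases.

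\subsection{Posets and Distributive Lattices}
Let $P=(\cN,\preceq)$ be a poset with $n\ge1$ elements. An \emph{ideal} is a downward closed set, and a \emph{filter} is an upward closed set. The ideals form the distributive lattice $\cD(P)$, and by Birkhoff's theorem every finite distributive lattice arises in this way. For an ideal $S$, we denote by $P-S$ the poset induced on $\cN\setminus S$. Its ideals are the sets $T\setminus S$ with $S\subseteq T\in\cD(P)$. Its minimal elements are called \emph{available} at $S$. For every $y\notin S$ we fix an available element $\pi_S(y)\preceq y$, say the first one in a fixed numbering of $\cN$.

The \emph{comparability graph} of $P$ has an edge $xy$ whenever $x\prec y$. Its connected components are the \emph{components} of $P$. The \emph{width} of a poset is the largest size of an antichain. By Dilworth's theorem \cite{Dilworth}, it is also the least number of chains that partition the poset, and it can be computed by bipartite matching. If all components of $P$ have width at most $w$, then so do all components of $P-S$.

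A vector $a\in\R^\cN$ is \emph{decreasing} if $x\preceq y$ implies $a(x)\ge a(y)$. In that case, the sets $\{a>t\}$ are ideals and the sets $\{a<t\}$ are filters.

\subsection{DR-submodular Functions}
For $f:\cD(P)\to\R_+$ and $x$ available at $S$, let $f(x|S)=f(S+x)-f(S)$.

\begin{defn}[\cite{GP}]
The function $f$ is \emph{DR-submodular} if $f(x|S)\ge f(y|T)$ whenever $S\subseteq T$ are ideals, $x$ is available at $S$, $y$ is available at $T$, and $x\preceq y$.
\end{defn}

For example, $S\mapsto a(S)$ has this property if $a$ is decreasing. From now on, $f$ is nonnegative and DR-submodular, and $\OPT=\max f$. For an ideal $S$ and $y\notin S$, put
$$u_S(y)=\min\{f(x|S): x\preceq y,\ x\text{ available at }S\}.$$
The vector $u_S$ is decreasing on $P-S$, and $f(\pi_S(y)|S)\ge u_S(y)$. Moreover,
\begin{equation}\label{eq:grad}
f(S\cup J)-f(S)\le u_S(J)\qquad\text{for every ideal $J$ of $P-S$.}
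\end{equation}
Indeed, if we add the elements of $J$ in the order of a linear extension, then each $y\in J$ gains at most $u_S(y)$ by DR-submodularity.

\section{Approximating DR-SMDL without Queries}\label{sec:main}
Let all components of $P$ have width at most $w$, where $1\le w\le n$. Throughout this section,
$$R=18+2\lceil\log_2w\rceil\qquad\text{and}\qquad L=\lceil16\sqrt R\,\rceil .$$
Thus $L\ge68$ and $L=\Theta(\sqrt{\log2w})$.

Algorithm~\ref{alg:main} grows an ideal $S$ from the empty set. In each step, it draws a missing element $y$ according to a rate $q_S(y)$ and adds an available element below $y$. The rates depend only on the poset $P-S$. They are specified in Lemma~\ref{lem:rates}.

\begin{algorithm2e}[htb]
\DontPrintSemicolon
\caption{Random ideal}\label{alg:main}
\textbf{Input:} A poset $P$ with $n$ elements\;
\textbf{Output:} An ideal $S\in\cD(P)$\;
$S=\emptyset$\;
\For{$i=1$ \KwTo $n$}{
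Compute the vector $q_S$ of Lemma~\ref{lem:rates} for the poset $P-S$.\;
Draw at most one element, choosing each $y\notin S$ with probability $\frac{q_S(y)}{4n}$.\;
If $y$ was drawn, set $S=S+\pi_S(y)$.\;
}
\Return{$S$}\;
\end{algorithm2e}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} runs in polynomial time. For every nonnegative DR-submodular function $f$ on $\cD(P)$, its output satisfies
$$\E f(S)\ge\frac{\OPT}{640L}.$$
In particular, $\rho(P)=\Omega(1/\sqrt{\log2w})$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}
We need two lemmas. The first one controls the best value that can still be reached from $S$. For $k\ge1$, let
$$V_k(S)=\max\{f(T): S\subseteq T\in\cD(P),\ |T\setminus S|\le k\},$$
and let $V=V_n$. Smaller values of $k$ are needed only in Section~\ref{sec:card}.

\begin{lemma}\label{lem:survival}
For every ideal $S$ of $P$ and every ideal $J$ of $P-S$,
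$$\sum_{y\in J}\big(V_k(S+\pi_S(y))-V_k(S)\big)\ge-V_k(S).$$
\end{lemma}
\begin{proof}
Let $T$ attain $V_k(S)$. Consider $y\in J$ and put $x=\pi_S(y)$. If $y\in T$, then $x\in T$, so the term of $y$ is nonnegative.

Now let $y\notin T$. Put $z=x$ if $x\notin T$, and $z=\pi_T(y)$ otherwise. In both cases, $z\preceq y$ is available at $T$, and $T+z$ consists of $S+x$ and $|T\setminus S|\le k$ further elements. So the term of $y$ is at least $f(z|T)\ge u_T(y)$.

Since $J\setminus T$ is an ideal of $P-T$, inequality \eqref{eq:grad} shows that the sum is at least $u_T(J\setminus T)\ge f(T\cup J)-f(T)\ge-V_k(S)$.
\end{proof}

The second lemma is the core of the paper. It is a statement about posets alone.

\begin{lemma}\label{lem:rates}
Let $Q$ be a poset whose components have width at most $w$. In time polynomial in $|Q|$ and $R$, one can compute a decreasing vector $q\in[0,1]^Q$ such that every decreasing vector $a\in\R^Q$ satisfies
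$$\ip{q}{a}-\min_{J\in\cD(Q)}a(J)\ \ge\ \frac{\|a\|_1}{60L}.$$
\end{lemma}

We first derive the theorem. Let $\delta=1/(60L)$, and let $S_i$ be the ideal after $i$ iterations. The vector $q_S$ is the average over $t\in[0,1]$ of the incidence vectors of the ideals $\{q_S>t\}$ of $P-S$. Hence Lemma~\ref{lem:survival} gives $\E V(S_{i+1})\ge(1-\frac1{4n})\E V(S_i)$, and so
$$\E V(S_i)\ge\tfrac34\OPT\qquad\text{for }0\le i\le n.$$
By \eqref{eq:grad}, we have $\|u_S\|_1\ge V(S)-f(S)$. As $f$ is nonnegative, we also have $u_S(J)\ge-f(S)$ for all ideals $J$ of $P-S$. Lemma~\ref{lem:rates} with $a=u_S$ therefore yields
$$\sum_{y\notin S}q_S(y)\,f(\pi_S(y)|S)\ge\ip{q_S}{u_S}\ge\delta V(S)-2f(S).$$
It follows that
$$\E f(S_{i+1})\ge\Big(1-\frac1{2n}\Big)\E f(S_i)+\frac{3\delta}{16n}\OPT .$$
Since $(1-\frac1{2n})^j\ge\frac12$ for $j\le n$, we obtain $\E f(S_n)\ge\frac{3\delta}{32}\OPT=\OPT/(640L)$. This proves Theorem~\ref{thm:main}, apart from Lemma~\ref{lem:rates}, which occupies the next two subsections.

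\subsection{Choosing the Rates}\label{sec:rates}
In this subsection and the next, $n=|Q|\ge1$.

Let us describe the idea. Suppose that $a$ sums to zero and is nonnegative on all ideals. Then its positive part can be transported upwards onto its negative part, and $\ip qa$ is the total drop of $q$ along the way. So $q$ has to be steep along every such transport, although its range is only $[0,1]$. We choose heights $h(x)$, measure distances by height differences, and try to make all neighborhoods in this metric small, at a quadratic cost for large heights. If the transport dropped by much less than one unit of height, then moving $h$ in the direction $a$ would split many neighborhoods cheaply. On the other hand, the pressure to spread out is only of order $\log 2w$ per element, so the relevant heights are of order $\sqrt{\log 2w}$. We obtain $q$ by truncating and rescaling $h$.

For a decreasing vector $h$, give every edge $xy$ of the comparability graph the length $|h(x)-h(y)|$. Let $d_h$ be the shortest path distance, which is infinite between different components. Then $d_h(x,y)\ge|h(x)-h(y)|$, with equality if $x$ and $y$ are comparable.

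For $0\le t\le R$, define
$$\varphi(t)=(1-t/R)^R\qquad\text{and}\qquad\kappa(t)=-\varphi'(t)=(1-t/R)^{R-1},$$
and let both functions be zero on $[R,\infty]$. They are non-increasing and $1$-Lipschitz, with $\varphi\le\kappa$ and $\varphi(1)\ge\frac14$. Furthermore,
\begin{equation}\label{eq:kernel}
\kappa(t)\le2\varphi(t)\quad\text{and}\quad\kappa(t+1)\ge\tfrac19\varphi(t)\qquad\text{for }0\le t\le R/2 .
\end{equation}
The second inequality holds because, in this range,
$$\frac{\kappa(t+1)}{\kappa(t)}\ge\Big(1-\frac2R\Big)^{R-1}\ge e^{-2(R-1)/(R-2)}\ge e^{-17/8}>\frac19.$$
With $h$ we associate the quantities
$$Z_x=\sum_{z\in Q}\varphi(d_h(x,z)),\qquad c(x,z)=\frac{\kappa(d_h(x,z))}{Z_x},\qquad p(x)=\tau(h(x)),$$
where $\tau(t)=\max\{-L,\min\{t,L\}\}$. Note that $Z_x\ge1$ and that $p$ is decreasing. For a second decreasing vector $h'$, let
$$\Lambda_h(h')=\sum_{x,z}c(x,z)\big(d_{h'}(x,z)-d_h(x,z)\big)-\ip{p}{h'-h}.$$
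Here $c$ and $p$ belong to $h$, and the sum runs over the ordered pairs with $c(x,z)>0$, that is, with $d_h(x,z)<R$. Put $\theta=1/320$ and $\eta=\theta/(6n^4)$.

\begin{defn}
A decreasing vector $h$ is \emph{stable} if $\Lambda_h(h')\le\theta\eta$ for all decreasing $h'$ with $\|h'-h\|_\infty\le\eta$.
\end{defn}

\begin{lemma}\label{lem:stable}
A stable vector exists and can be computed in time polynomial in $n$ and $R$.
\end{lemma}
\begin{proof}
We run a local search on the potential
$$\Psi(h)=\sum_x\ln Z_x+\sum_x\int_0^{h(x)}\tau(t)\,dt .$$
It is nonnegative, and $\Psi(0)\le n\ln n$. Changing all heights by at most $\varepsilon$ changes each finite distance by at most $2n\varepsilon$. Hence it changes $\Psi$ by at most $(2n^3+nL)\varepsilon\le3Ln^3\varepsilon$.

Let $h'$ be decreasing with $\|h'-h\|_\infty\le\eta$. We have $\ln Z'-\ln Z\le(Z'-Z)/Z$ and $\varphi(t')\le\varphi(t)-\kappa(t)(t'-t)+\frac12(t'-t)^2$, and $\tau$ is $1$-Lipschitz. Therefore
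\begin{align*}
\Psi(h')-\Psi(h)&\le-\Lambda_h(h')+\tfrac12n^2(2n\eta)^2+\tfrac12n\eta^2\\
&\le-\Lambda_h(h')+3n^4\eta^2=-\Lambda_h(h')+\theta\eta/2 .
\end{align*}
Start with $h=0$. While $h$ is not stable, take a vector $h'$ that violates stability, round its entries down to multiples of $\theta\eta/(12Ln^3)$, and call the result $h$. Rounding keeps the vector decreasing and changes $\Psi$ by at most $\theta\eta/4$. So every step lowers $\Psi$ by at least $\theta\eta/4$. There are $O(n^5\log n)$ steps, and $h$, $p$ and $c$ remain rational of polynomial encoding length.

It remains to maximize $\Lambda_h$ over the admissible $h'$. This is a linear program. Replace $d_{h'}(x,z)$ by a variable $D(x,z)$, subject to $D(x,x)=0$ and
$$|D(x,y)-D(x,z)|\le h'(y)-h'(z)\qquad\text{for all $x$ and all }y\prec z.$$
These constraints imply $D\le d_{h'}$, and equality within every component is feasible. As $c\ge0$, the optimum is unchanged.
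\end{proof}

From now on we fix a stable vector $h$ and write $d=d_h$. The rates are
\begin{equation}\label{eq:q}
q(x)=\frac12+\frac{p(x)}{2L}.
\end{equation}
Clearly, $q$ is decreasing and lies in $[0,1]^Q$. The next lemma is the only place where the width enters.

\begin{lemma}\label{lem:far}
For every $z\in Q$, we have $\sum_{x:\,d(x,z)>R/2}c(x,z)\le\theta$. For every $A\subseteq Q$, we have $\sum_{x,z\in A}c(x,z)\le3|A|$.
\end{lemma}
\begin{proof}
All $x$ with $c(x,z)>0$ lie in the component of $z$ and satisfy $|h(x)-h(z)|<R$. Partition this component into at most $w$ chains, and cover this range of heights by $2R$ half-open unit intervals. This divides the relevant elements into at most $2Rw$ cells. Any two elements of a cell $C$ have distance less than $1$. So $Z_x\ge|C|/4$ for $x\in C$, and $\sum_{x\in C}1/Z_x\le4$. As $\kappa(t)\le2^{1-R}$ for $t>R/2$, the first sum is at most $16Rw2^{-R}$. With $\ell=\lceil\log_2w\rceil$, this is at most $16(18+2\ell)2^{-18-\ell}\le288\cdot2^{-18}<\theta$.

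In the second sum, the pairs at distance at most $R/2$ contribute at most $2|A|$ by \eqref{eq:kernel}. The other pairs contribute at most $\theta|A|$ by the first claim.
\end{proof}

We now test stability in two kinds of directions. The first kind stretches all edges. The second kind raises the low part of an ideal.

\begin{lemma}\label{lem:directions}
Every decreasing vector $a$ satisfies
\begin{align}
\sum_{x,z}c(x,z)\,|a(x)-a(z)|&\le\ip pa+\theta\|a\|_1,\label{eq:stretch}\\
\sum_x\big(a^+(x)\,p^-(x)^2+a^-(x)\,p^+(x)^2\big)&\le R\big(4\|a\|_1+\ip pa\big).\label{eq:lift}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:stretch}, assume $a\ne0$ and let $h'=h+\varepsilon a$ with $\varepsilon=\eta/\|a\|_1$. As $h$ and $a$ are both decreasing, every edge $yy'$ becomes longer by $\varepsilon|a(y)-a(y')|$. Hence $d_{h'}(x,z)\ge d(x,z)+\varepsilon|a(x)-a(z)|$. Dividing $\Lambda_h(h')\le\theta\eta$ by $\varepsilon$ gives the claim.

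For \eqref{eq:lift}, consider a nonempty ideal $A$. Let $\varepsilon=\eta/(R+L)$ and
$$h'(x)=\begin{cases}h(x)+\varepsilon\big(R+p^-(x)\big)&\text{if }x\in A,\\ h(x)&\text{if }x\notin A.\end{cases}$$
Then $\|h'-h\|_\infty\le\eta$. Consider an edge $y\prec y'$ of length $\ell=h(y)-h(y')$. The difference $h'(y)-h'(y')$ is
\begin{itemize}
\item at least $(1-\varepsilon)\ell$ if both ends are in $A$,
\item at least $\ell+\varepsilon R$ if exactly one end, necessarily $y$, is in $A$,
\item equal to $\ell$ if neither end is in $A$.
\end{itemize}
In particular, $h'$ is decreasing.

Let $d(x,z)<R$, and consider any path from $x$ to $z$. If it contains an edge of the second type, its new length is at least $(1-\varepsilon)d(x,z)+\varepsilon R\ge d(x,z)$. If it avoids $A$, its length does not change. Otherwise it lies inside $A$, and its new length is at least $(1-\varepsilon)d(x,z)\ge d(x,z)-\varepsilon R$. So among the pairs in $\Lambda_h$, only those with $x,z\in A$ can get closer, and by at most $\varepsilon R$. Using Lemma~\ref{lem:far} and $p(x)p^-(x)=-p^-(x)^2$, we get
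$$\theta(R+L)\ge\frac{\Lambda_h(h')}{\varepsilon}\ge-3R|A|-R\,p(A)+\sum_{x\in A}p^-(x)^2 .$$
Since $\theta(R+L)\le R\le R|A|$, this shows
$$\sum_{x\in A}p^-(x)^2\le R\big(4|A|+p(A)\big),$$
which is also true for $A=\emptyset$.

Reversing the order and replacing $h$ by $-h$ preserves $d$, $c$ and stability, and it changes the sign of $p$. So every filter $B$ satisfies
$$\sum_{x\in B}p^+(x)^2\le R\big(4|B|-p(B)\big).$$
Add the two inequalities for $A=\{a>t\}$ and $B=\{a<-t\}$, and integrate over $t>0$. The result is \eqref{eq:lift}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rates}}
Fix a decreasing vector $a$. We want to show that $p$ drops by at least $1$ from a positive element to any negative element above it. This holds up to two kinds of exceptions. For $x$ with $a(x)\ne0$, let
$$K(x)=\{z: a(x)a(z)>0\text{ and }d(x,z)\le R/2\}$$
be the set of nearby elements of the same sign. We call $x$
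\begin{itemize}
\item \emph{loose} if $\sum_{z\notin K(x)}c(x,z)\ge\frac1{10}$,
\item \emph{misplaced} if $a(x)h(x)<0$ and $|h(x)|\ge L/2$.
\end{itemize}
Let $X$ be the set of all elements that are loose or misplaced.

\begin{lemma}\label{lem:exceptions}
The set $X$ has the following properties.
\begin{enumerate}
\item[(i)] $\sum_{x\in X}|a(x)|\le\frac18\|a\|_1+\big(10+\frac1{64}\big)\ip pa$.
\item[(ii)] If $x\prec y$, $a(x)>0>a(y)$ and $x,y\notin X$, then $p(x)-p(y)\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $z\notin K(x)$. If $a(x)a(z)\le0$, then $|a(x)|\le|a(x)-a(z)|$. Otherwise $d(x,z)>R/2$, and we use $|a(x)|\le|a(x)-a(z)|+|a(z)|$. By \eqref{eq:stretch} and Lemma~\ref{lem:far},
\begin{align*}
\frac1{10}\sum_{x\text{ loose}}|a(x)|&\le\sum_{x,z}c(x,z)|a(x)-a(z)|+\sum_z|a(z)|\sum_{x:\,d(x,z)>R/2}c(x,z)\\
&\le\ip pa+2\theta\|a\|_1 .
\end{align*}
So the loose elements contribute at most $10\ip pa+\frac1{16}\|a\|_1$.

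A misplaced element $x$ adds at least $|a(x)|L^2/4\ge64R|a(x)|$ to the left side of \eqref{eq:lift}. So the misplaced elements contribute at most $\frac1{16}\|a\|_1+\frac1{64}\ip pa$.

(ii) We first claim that if two elements $v,v'$ of opposite signs have $d(v,v')\le1$, then one of them is loose. Name them so that $Z_v\ge Z_{v'}$, and suppose that $v$ is not loose. As $\varphi\le\kappa$, we have $\sum_{z\in K(v)}\varphi(d(v,z))\ge\frac9{10}Z_v$. The sets $K(v)$ and $K(v')$ are disjoint. Hence the triangle inequality and \eqref{eq:kernel} give
$$\sum_{z\notin K(v')}c(v',z)\ge\sum_{z\in K(v)}\frac{\kappa(d(v,z)+1)}{Z_{v'}}\ge\sum_{z\in K(v)}\frac{\varphi(d(v,z))}{9Z_v}\ge\frac1{10},$$
so $v'$ is loose.

For $x$ and $y$ as in (ii), the claim gives $h(x)-h(y)=d(x,y)>1$. Since neither element is misplaced, $h(x)>-L/2$ and $h(y)<L/2$. Thus the interval $[h(y),h(x)]$ has length more than $1$ and meets $[-L/2,L/2]$. Its intersection with $[-L,L]$ therefore has length at least $1$, and this length is $p(x)-p(y)$.
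\end{proof}

We can now finish the proof of Lemma~\ref{lem:rates}. Put
$$\beta=-\min_{J\in\cD(Q)}a(J)\ge0\qquad\text{and}\qquad\Delta=\ip qa+\beta .$$
We have to show that $\|a\|_1\le60L\Delta$.

Consider the following network. A source is joined to each positive element $x$ by an arc of capacity $a(x)$. Each negative element $y$ is joined to a sink by an arc of capacity $|a(y)|$. If $x\prec y$, there is an arc of infinite capacity from $x$ to $y$. In a cut of finite capacity, let $Y$ be the set of negative elements on the side of the sink, and let $J$ be the ideal generated by $Y$. All positive elements of $J$ are on the side of the sink as well. So the capacity of the cut is at least
$$a^+(J)+a^-(Q)-a^-(Y)\ge a^-(Q)+a(J)\ge a^-(Q)-\beta .$$
By the max-flow min-cut theorem, there is a flow of value $G\ge a^-(Q)-\beta$. Let $g(x,y)$ be its value on the arc from $x$ to $y$.

The arcs into the sink have at most $\beta$ unused capacity in total. Since $0\le q\le1$, it follows that $\ip qa\ge\sum g(x,y)(q(x)-q(y))-\beta$. By \eqref{eq:q}, this means
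\begin{equation}\label{eq:drop}
0\le\sum_{x,y}g(x,y)\big(p(x)-p(y)\big)\le2L\Delta .
\end{equation}
Next, let $s=a(Q)+2\beta$. Then $s\ge0$, because $Q$ is an ideal, and $2\Delta=s+\ip pa/L$ by \eqref{eq:q}. Moreover, $\ip pa\ge-\theta\|a\|_1$ by \eqref{eq:stretch}. Hence
\begin{equation}\label{eq:s}
\ip pa\le2L\Delta\qquad\text{and}\qquad s\le2\Delta+\theta\|a\|_1 .
\end{equation}
By Lemma~\ref{lem:exceptions}(ii), every arc from a positive element $x$ to a negative element $y$ has an end in $X$ or satisfies $p(x)-p(y)\ge1$. Together with Lemma~\ref{lem:exceptions}(i), \eqref{eq:drop} and \eqref{eq:s}, this yields
$$G\le\sum_{x\in X}|a(x)|+2L\Delta\le\tfrac18\|a\|_1+\big(22+\tfrac1{32}\big)L\Delta .$$
Finally,
$$\|a\|_1=a(Q)+2a^-(Q)\le s+2G\le\big(\tfrac14+\theta\big)\|a\|_1+\big(2+(44+\tfrac1{16})L\big)\Delta .$$
As $L\ge68$, we obtain $0.74\,\|a\|_1\le44.1\,L\Delta$, and so $\|a\|_1\le60L\Delta$. This completes the proofs of Lemma~\ref{lem:rates} and Theorem~\ref{thm:main}.\qed

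\subsection{The guarantee of $1/\sqrt{\log 2w}$ is tight}
Let $B_d$ be the poset of all subsets of $\{1,\dots,d\}$, ordered by inclusion. We use $B_d$ as the underlying poset, so it has $n=2^d$ elements, and its ideals correspond to the monotone Boolean functions of $d$ variables.

\begin{theorem}\label{thm:tight}
There are DR-submodular functions $f_1,\dots,f_d:\cD(B_d)\to[0,1]$, each of them modular with maximum $1$, such that
\begin{equation}\label{eq:influence}
\frac1d\sum_{j=1}^df_j(S)\le\frac1{\sqrt d}\qquad\text{for all }S\in\cD(B_d).
\end{equation}
In particular, $\rho(B_d)\le1/\sqrt d$.
\end{theorem}
\begin{proof}
For $x\in B_d$, let $a_j(x)=2^{1-d}$ if $j\notin x$, and $a_j(x)=-2^{1-d}$ if $j\in x$. Put $f_j(S)=a_j(S)$. The vector $a_j$ is decreasing, so $f_j$ has diminishing returns. For an ideal $S$, the map $x\mapsto x-j$ injects the negative elements of $S$ into its positive elements. Hence $f_j\ge0$. The maximum is $1$, attained by the ideal $\{x:j\notin x\}$.

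The value $f_j(S)$ is the influence of variable $j$ on the indicator function of $S$, and the rest is the standard bound on the total influence \cite[Chapter~2]{ODonnell}. For a uniformly random $x\in B_d$, the variable $d-2|x|$ is symmetric about zero and has variance $d$. Therefore
$$\sum_jf_j(S)=2^{1-d}\sum_{x\in S}(d-2|x|)\le2\,\E(d-2|x|)^+=\E\big|d-2|x|\big|\le\sqrt d .$$
So under any distribution on ideals, some $f_j$ has expectation at most $1/\sqrt d$.
\end{proof}

For $w\ge2$, the poset $B_d$ with $d=\lfloor\log_2w\rfloor$ has at most $w$ elements, and hence width at most $w$. By Theorems~\ref{thm:main} and~\ref{thm:tight}, the infimum of $\rho(P)$ is thus $\Theta(1/\sqrt{\log2w})$ over the posets with components of width at most $w$, and $\Theta(1/\sqrt{\log2n})$ over the posets with at most $n$ elements.

The two theorems also settle a question of fairness. For any number of agents with nonnegative DR-submodular valuations, one lottery gives every agent an $\Omega(1/\sqrt{\log2w})$ fraction of her optimum. By \eqref{eq:influence}, this is best possible even if there are only $\lfloor\log_2w\rfloor$ agents and their valuations are known.

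\section{DR-SMDL with Queries: Algorithms}\label{sec:algos}
Once $f$ may be evaluated, the rates of Lemma~\ref{lem:rates} are no longer needed, and Lemma~\ref{lem:survival} leads to constant guarantees.

\subsection{One Round of Queries}\label{sec:round}
\begin{theorem}\label{thm:round}
There is a randomized polynomial time algorithm for \textsc{DR-SMDL} that evaluates $f$ on $n+1$ ideals, chosen independently of $f$, and returns an ideal of expected value at least $\OPT/e$.
\end{theorem}

We will query the prefixes of a suitable random linear extension. For a set function, one could then keep the elements whose gain was positive. Here these elements need not form an ideal, so we move their gains to the front.

\begin{lemma}\label{lem:slide}
Let $x_1,\dots,x_n$ be a linear extension of $P$. Put $S_i=\{x_1,\dots,x_i\}$ and $m_i=f(S_i)-f(S_{i-1})$. Given the numbers $m_i$, one can find, in polynomial time and without further queries, an ideal of value at least $f(\emptyset)+\sum_im_i^+$.
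\end{lemma}
\begin{proof}
Mark the positions $i$ with $m_i>0$. As long as some position $i$ is unmarked while $i+1$ is marked, move the mark to position $i$. If the elements in these two positions are incomparable, swap them as well.

The sequence remains a linear extension. In both cases, the element now in position $i$ lies below or equals the one that was in position $i+1$, and it is added to a smaller ideal. By DR-submodularity, the gain under the moved mark does not decrease. The gains outside positions $i$ and $i+1$ do not change. After at most $n^2$ moves, the marks occupy a prefix, and this prefix is the desired ideal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}]
Let $S_0=\emptyset$ and $S_{i+1}=S_i+\pi_{S_i}(y)$, where $y$ is uniform in $\cN\setminus S_i$. Query $S_0,\dots,S_n$ and apply Lemma~\ref{lem:slide}.

For the analysis, we may scale $f$ so that $\OPT=n$. Lemma~\ref{lem:survival} with $J=\cN\setminus S_i$ gives $\E V(S_{i+1})\ge(1-\frac1{n-i})\E V(S_i)$, so $\E V(S_i)\ge n-i$. Let $\gamma_i$ be the expectation of $f(\emptyset)+\sum_{j\le i}m_j^+$. This sequence is non-decreasing, $\gamma_i\ge\E f(S_i)$, and the output has expected value at least $\gamma_n$. By \eqref{eq:grad},
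$$\E[m_{i+1}^+\,|\,S_i]\ge\frac{u_{S_i}^+(\cN\setminus S_i)}{n-i}\ge\frac{V(S_i)-f(S_i)}{n-i}.$$
Hence $\gamma_{i+1}\ge(1-\frac1{n-i})\gamma_i+1$ for $0\le i<n$. By induction, $\gamma_{n-r}\ge r\sum_{j=r}^{n-1}1/j$ for $r=n,\dots,1$.

Write $n/e=r+\lambda$ with an integer $r\ge0$ and $0\le\lambda<1$, and let $H=\sum_{j=r+1}^{n-1}1/j$. Then $\gamma_{n-r-1}\ge(r+1)H$, and the recurrence gives $\gamma_{n-r}\ge rH+1$. Combining these with weights $\lambda$ and $1-\lambda$, we get
\[\gamma_n\ge\frac neH+1-\lambda\ge\frac ne\int_{n/e}^n\frac{dt}t=\frac ne.\qedhere\]
\end{proof}

\subsection{Non-monotone maximization subject to a cardinality constraint}\label{sec:card}
We adapt the random greedy algorithm of \cite{RandomGreedy}. At an ideal $S$ there may be far fewer than $k$ available elements. We therefore choose among all missing elements and pass to an available one afterwards.

\begin{theorem}\label{thm:card}
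For $1\le k\le n$, there is a randomized polynomial time $1/e$-approximation for $\max\{f(S):S\in\cD(P),\ |S|\le k\}$ that makes $O(nk)$ queries.
\end{theorem}
\begin{proof}
Start with $S=\emptyset$ and repeat the following step $k$ times. Let $J$ consist of the $k$ elements with the largest positive values $u_S(y)$, or of all elements with positive value if there are fewer. Break ties in favor of earlier elements of a fixed linear extension, so that $J$ is an ideal of $P-S$. Draw at most one element, each $y\in J$ with probability $1/k$, and add $\pi_S(y)$ to $S$.

Let $S_i$ be the ideal after $i$ steps. The optimal value is $V_k(\emptyset)$, and Lemma~\ref{lem:survival} gives $\E V_k(S_i)\ge(1-\frac1k)^iV_k(\emptyset)$. By \eqref{eq:grad} and the choice of $J$, we have $u_S(J)\ge V_k(S)-f(S)$. Thus
$$\E f(S_{i+1})\ge\Big(1-\frac1k\Big)\E f(S_i)+\frac1k\Big(1-\frac1k\Big)^iV_k(\emptyset).$$
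By induction, $\E f(S_k)\ge(1-\frac1k)^{k-1}V_k(\emptyset)\ge V_k(\emptyset)/e$, where we read $0^0=1$.
\end{proof}

\section{Lists and Reductions: Hardness}\label{sec:hardness}
In Theorem~\ref{thm:round}, it is essential that the output need not be one of the queried ideals.

\begin{theorem}\label{thm:list}
Let $P$ consist of $m$ disjoint copies of $B_d$. For every random list of at most $e^{m/d}$ ideals of $P$, there is a nonnegative DR-submodular function $f$ with maximum $1$ for which the best ideal in the list has expected value at most $2/\sqrt d+e^{-m/d}$.
\end{theorem}
\begin{proof}
Choose $j_1,\dots,j_m\in\{1,\dots,d\}$ uniformly and independently. Let $f(S)=\frac1m\sum_{i=1}^mf_{j_i}(S^i)$, where $S^i$ is the part of $S$ in the $i$-th copy and the $f_j$ are as in Theorem~\ref{thm:tight}. This function is nonnegative and DR-submodular, and its maximum is $1$.

For a fixed ideal $S$, the value $f(S)$ is an average of $m$ independent variables in $[0,1]$. By \eqref{eq:influence}, each has mean at most $1/\sqrt d$. Hoeffding's inequality gives $\Pr[f(S)\ge2/\sqrt d]\le e^{-2m/d}$. So the list contains an ideal of value at least $2/\sqrt d$ with probability at most $e^{-m/d}$. The claimed bound thus holds on average over $f$, and hence for some $f$.
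\end{proof}

For fixed $d$, and hence for components of fixed width, these lists may be exponentially long in $n=m2^d$. For $m=2^d$, lists of length $\exp(\sqrt n/\log_2n)$ achieve only $O(1/\sqrt{\log n})$.

Finally, we turn to reductions to the Boolean lattice.

\begin{defn}
An \emph{oblivious $\alpha$-reduction} for $P$ consists of a finite set $U$ and a distribution $\mu_W$ on $\cD(P)$ for each $W\subseteq U$, with the following property. For every nonnegative DR-submodular $f$, the set function $F(W)=\E_{S\sim\mu_W}f(S)$ is submodular and satisfies $\max F\ge\alpha\max f$.
\end{defn}

We place no bound on the size of $U$ or on the running time. The usual reduction for the integer lattice has this form with $\alpha=1$: take $U=\cN$, and map $W$ to the ideal that has as many elements as $W$ in every chain.

\begin{corollary}\label{cor:reduction}
Let $\alpha(P)$ be the supremum of all $\alpha$ for which $P$ has an oblivious $\alpha$-reduction. Then $\rho(P)\le\alpha(P)\le4\rho(P)$. In particular, the infimum of $\alpha(P)$ over the posets with components of width at most $w$ is $\Theta(1/\sqrt{\log2w})$.
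\end{corollary}
\begin{proof}
For the first inequality, take $U=\emptyset$ and an optimal distribution in \eqref{eq:rho}. For the second, take an oblivious $\alpha$-reduction, draw $W\subseteq U$ uniformly, and then draw $S\sim\mu_W$. The distribution of $S$ does not depend on $f$. Since $F$ is nonnegative and submodular, the random set theorem of \cite{FMV} gives
$$\E f(S)=\E F(W)\ge\tfrac14\max F\ge\tfrac\alpha4\max f .$$
The last statement follows from Theorems~\ref{thm:main} and~\ref{thm:tight}.
\end{proof}

\end{document}
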